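# Adaptive Zero-Sum Game for Two Aperiodic Communicating Markov Chains: the Optimal Convergence Exponent Is 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a zero-sum game with long-run average payoff in which two players control independent finite Markov chains. Transitions and payoffs are unknown, and a player sees only his own states, his own actions and the realized payoffs. Each chain has to be irreducible and aperiodic under one stationary policy, not under all of them. We construct an adaptive procedure that needs only a common clock and a bound on the sizes of the chains. When both players use it, the duality gap of the policies currently played is $O(n^{-1/3}\ln^{10/3}n)$ almost surely. The occupation measure of each player who can influence the payoff converges to an optimal one, with squared error $O(n^{-2/3}\ln^{26/3}n)$. No adaptive strategies, even centralized ones, achieve a gap $o(n^{-1/3})$ on this whole class of games.

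**Keywords:** stochastic game; adaptive control; communicating Markov chains; payoff-based learning; order of convergence.

## 1 Introduction

Competition between agents who run separate systems, such as queues or storage devices, leads to stochastic games with independent state processes [1]. Poznyak and Najim [15] treated the zero-sum case with unknown transitions and payoffs. For completely ergodic chains, they estimated the squared distance of their iterates to a regularized saddle point as $o(n^{-\alpha})$ almost surely, for $\alpha<1/3$. Later work on unknown independent chains [16], [7] assumes that all stationary policies mix uniformly fast. It bounds time averages and, under a stability condition, proves convergence of the current policies to an approximate equilibrium without a rate.

More is known for related models with payoff feedback. After [4], the best high-probability bounds that we know for the duality gap of the current policies have order $n^{-1/4}$, up to logarithms. They cover matrix games [9], bilinear games on known sets [13], and discounted games with a common state and uniformly bounded hitting times [19]. For matrix games, order $n^{-1/3}$ is known for the expected gap [8], and order $n^{-1/2}$ when the opponent's actions are observed [10]. For a single constrained controller, ergodicity has been relaxed in the study of cumulative regret [5], [18].

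Here complete ergodicity is replaced by the requirement that each chain be irreducible and aperiodic under *some* stationary policy. Optimal play may then split a chain into classes that do not communicate, so that nearly optimal policies mix arbitrarily slowly. We give a decentralized procedure whose gap, when both players use it, has almost sure order $n^{-1/3}$ up to logarithms (Theorem 5). The exponent for the squared distance becomes $2/3$, twice that of [15], for each player who can influence the payoff. For matrix games the almost sure gap exponent rises from $1/4$ to $1/3$. Theorem 11 shows that $1/3$ is optimal for the class of chains considered.

The players learn about each other by making small deliberate changes of policy, which show up in the payoffs. Implicit communication of this kind is used in multi-player bandits [3], and its possibility in games is noted in [8]. The $n^{-1/4}$ lower bound of [8, Theorem 5.1] does not apply here. It assumes that the sampled actions of one player are observed by nobody, whereas our players record their own actions. Our search combines the barycentric spanners of [2] with the idea of gradually enlarging a safe region [17]. The estimates for chains use comparison of Dirichlet forms [6] and are related to the entrywise perturbation bounds of [14].

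The result has three limitations. Optimality is not claimed for the subclass of completely ergodic chains. The limit point is random, and need not be the minimal-norm equilibrium sought in [15]. The constants may be very large.

## 2 System Description

The players are $k=1,2$, and $k'=3-k$ is the opponent of $k$. Player $k$ has $K_k$ states and $N_k$ actions. A state-action pair is written $a=(i,l)$, and $i_a=i$ is its state. The *kernel* $\pi^k=(\pi^k_{aj})$ gives the probability of moving to state $j$ from pair $a$. A *policy* is a stochastic matrix $d=(d_{il})$. The player index is dropped when only one chain is involved.

The initial states are fixed. Let $\mathsf F_n$ contain the whole history before the actions of stage $n$ are drawn, including the states $x_n^k$ and the policies $d_n^k$. Given $\mathsf F_n$, the actions $u_n^k$ are drawn independently from the rows $x_n^k$ of $d_n^k$. Put $a_n^k=(x_n^k,u_n^k)$. Given $\mathsf F_n$ and both actions:

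- the next states are independent, with laws $\pi^k_{a_n^k}$;
- the payoff $\eta_n\in[-1,1]$ has mean $v_{a_n^1a_n^2}$.

Player 1 receives $\eta_n$ and player 2 receives $-\eta_n$. We write
$$V=(v_{ab}),\qquad V^1=V,\qquad V^2=-V^T,\qquad \Phi_n=\frac1n\sum_{t\le n}\eta_t .$$

**Definition 1** *A strategy of player $k$ is **decentralized** if $d_n^k$ depends only on his own states up to stage $n$, and on his own actions and payoffs before stage $n$.*

Let $D$ be an integer known to both players, with $K_kN_k\le D$ for $k=1,2$. Put $m=D^2$. For a kernel $\pi$, let $\bar\Pi$ be the transition matrix under the uniform policy.

**Definition 2** *A kernel is **$\kappa$-connected** if all entries of $\bar\Pi^m$ are at least $\kappa>0$. The class $\mathcal G(D,\kappa)$ consists of the games in which both kernels are $\kappa$-connected.*

The players do not know $\kappa$.

**Remark 3** *If some stationary policy makes a chain irreducible and aperiodic, then so does the uniform policy. By Wielandt's theorem, the powers of order at least $(K-1)^2+1$ of a primitive $K\times K$ matrix are positive. Hence such a kernel is $\kappa$-connected for some $\kappa>0$. Other policies may have several closed classes. Aperiodicity prevents the two chains from locking in phase, which would invalidate the bilinear payoff formula used in [15] and below.*

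Throughout, $\|\cdot\|$ is the $\ell_1$ norm, all distances refer to it, and inequalities between vectors are entrywise. The letter $C$ denotes varying constants that depend only on $D$ and $\kappa$.

## 3 Problem Setting

As in [15], we pass to occupation measures. Let $\mathcal C(\pi)$ be the polytope of probability vectors $c$ on pairs such that
$$\sum_l c_{jl}=\sum_a c_a\pi_{aj}\quad\text{for all }j,$$
and put $\mathcal C^k=\mathcal C(\pi^k)$.

A stationary policy $d$ determines a point $c(d)\in\mathcal C(\pi)$, the Cesàro limit of the laws of $a_n$. Conversely, a positive $c\in\mathcal C(\pi)$ has the policy $d_{il}=c_{il}/\sum_r c_{ir}$. For a connected kernel this policy is ergodic and $c(d)=c$. If at least one of $d^1,d^2$ is positive, the long-run expected average payoff is $c(d^1)^TVc(d^2)$.

**Lemma 4** *Let $\pi$ be $\kappa/2$-connected, and let $\pi'$ be a kernel with $\max_a\|\pi_a-\pi'_a\|\le(D+1)\varepsilon$. If $0<\varepsilon\le1/C$, every $c'\in\mathcal C(\pi')$ lies within $C\varepsilon$ of some $c\in\mathcal C(\pi)$ with $c\ge\varepsilon$.*

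**Proof:** Put $r_j=\sum_ac'_a\pi_{aj}-\sum_lc'_{jl}$. This row vector has zero sum and $\|r\|\le(D+1)\varepsilon$. The matrix $\bar\Pi^m$ contracts zero-sum vectors by the factor $1-\kappa/2$. So $w=\sum_{t\ge0}r\bar\Pi^t$ has zero sum, $\|w\|\le C\varepsilon$, and $w-w\bar\Pi=r$.

Let $\bar p\ge\kappa/2$ be the stationary law of $\bar\Pi$. Put $\lambda=2(\|w\|+2D\varepsilon)/\kappa$ and $y=w+\lambda\bar p\ge2D\varepsilon$. Then
$$c_{il}=\frac{c'_{il}+y_i/N}{1+\lambda}$$
belongs to $\mathcal C(\pi)$ and satisfies $\|c-c'\|\le2\lambda$. Moreover $c\ge\varepsilon$ when $\lambda\le1$. ■

If $\pi$ is $\kappa$-connected and $\max_a\|\pi_a-\pi'_a\|\le\rho$, then $\pi'$ is $(\kappa-m\rho)$-connected. For small $\varepsilon$, Lemma 4 therefore applies in both directions between a true kernel and its estimate.

For polytopes $Z^1,Z^2$ of probability vectors, define
$$b^k(g)=\max_{z\in Z^k}z^Tg,\qquad \varphi^k(z)=b^{k'}(V^{k'}z),\qquad e^k(z)=\varphi^k(z)-\min_{Z^k}\varphi^k .$$
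Thus $\varphi^k(z)$ is the most that the opponent can obtain against $z$. The functions $\varphi^k$ and $e^k$ are convex and 1-Lipschitz. By the minimax theorem,
$$e^1(z^1)+e^2(z^2)=\varphi^1(z^1)+\varphi^2(z^2).\tag{1}$$
We write $e_*^k$ for $e^k$ when $Z^1=\mathcal C^1$ and $Z^2=\mathcal C^2$. If each $Z^k$ is within Hausdorff distance $\rho$ of $\mathcal C^k$, then on probability vectors
$$|e^k-e^k_*|\le3\rho.\tag{2}$$

Let $v^*$ be the value of the bilinear game on $\mathcal C^1\times\mathcal C^2$, and let $\mathcal O^k=\{c\in\mathcal C^k:e^k_*(c)=0\}$ be its optimal sets. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence there is a constant $H$, depending on the game, such that
$$\operatorname{dist}(c,\mathcal O^k)\le He^k_*(c),\qquad c\in\mathcal C^k.\tag{3}$$

Player $k$ is called *passive* if, for every $w\in\mathcal C^{k'}$, the number $c^TV^kw$ is the same for all $c\in\mathcal C^k$. Every policy of a passive player is optimal.

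Put $c_n^k=c(d_n^k)$. The *duality gap* at stage $n$ is
$$G_n=e^1_*(c^1_n)+e^2_*(c^2_n)=\max_{c\in\mathcal C^1}c^TVc_n^2-\min_{c\in\mathcal C^2}(c^1_n)^TVc .$$
Positive vectors are dense in $\mathcal C^k$. So for positive policies, $G_n$ is the supremum of the sum of the two players' gains from unilateral stationary deviations. Deviations that track the opponent's state are not considered.

The problem is *to find decentralized strategies for which $G_n$ tends to zero as fast as possible along almost every trajectory.* Exploration stages count like all others.

## 4 Adaptive Strategy

Time is divided into epochs $s=1,2,\dots$, with parameters
$$\varepsilon=2^{-s},\qquad \nu=s\varepsilon,\qquad \tau=s^2/\varepsilon,\qquad M=s^2/\varepsilon^2,\qquad T=2\tau M=2s^4/\varepsilon^3 .$$
Both players follow the same timetable. Ties are broken by a fixed measurable rule. The procedure is built from blocks and rounds.

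A **block** lasts $T$ stages and has a *target* $z$, which is a probability vector on the player's pairs. Let $n_a$ be the number of uses of $a$ since the start of the game. Let $\hat\pi$ be the empirical kernel, with arbitrary rows where $n_a=0$. The player computes a point $\hat c$ nearest to $z$ in $\{c\in\mathcal C(\hat\pi):c\ge\varepsilon\}$. The block is *regular* if this set is nonempty and
$$n_a\ge T\hat c_a/s\quad\text{for all }a.\tag{4}$$
He uses the policy of $\hat c$ throughout a regular block, and the uniform policy otherwise.

Each block is cut into $M$ windows of length $2\tau$. For each pair $a$ and each window, the player records his payoff at the first use of $a$ in the second half of the window, or $0$ if there is none. He averages over the windows and rounds to the nearest multiple of $\varepsilon$. The resulting vector is the *measurement* of the block.

In a **round** the player *names* a point $z'$. If $z$ is the point he named last, he plays $s+1$ blocks with targets
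$$z+2^{j-s}(z'-z),\qquad j=0,\dots,s .$$
The *result* of the round is the measurement of its last block.

Epoch $s$ consists of the following steps.

**Step 1 (model).** Play one block whose target is the output $z^k_{\rm old}$ of the previous epoch, or any probability vector if $s=1$. Change each entry of the updated empirical kernel by at most $\varepsilon$, to get a kernel $\tilde\pi^k$ whose entries are multiples of $\varepsilon$. Put $Z^k=\mathcal C(\tilde\pi^k)$. From now on $b^k,\varphi^k,e^k$ refer to these sets.

Let $z_0^k$ be a point of $Z^k$ nearest to $z^k_{\rm old}$. Play a round with $z=z'=z_0^k$, and call its result $g_0^k$. Put
$$R_k=\max_{z\in Z^k}|(z-z_0^k)^Tg_0^k| .$$

Choose $y^k_1,\dots,y^k_D\in Z^k$ such that every $z-z_0^k$, $z\in Z^k$, is a combination of the vectors $y^k_j-z_0^k$ with coefficients in $[-1,1]$. By Cramer's rule, it suffices to take a basis of maximal volume from $Z^k-z_0^k$ and pad it with zeros.

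**Step 2 (signal strength).** To *emit* a bit $\chi$ with amplitude $\theta_k$, player $k$ names the points $z_0^k+\chi\theta_k(y^k_j-z_0^k)$, $j=1,\dots,D$, in consecutive rounds. From his own results $g_1,\dots,g_D$ in these rounds, the opponent computes the *intensity*
$$I=\max_j\max_{w\in Z^{k'}}|w^T(g_j-g_0^{k'})| .$$
He reads $1$ if $I>2\nu$, and $0$ otherwise. Both players emit at the same time.

Start from $\theta_k=\varepsilon$ and make $s+1$ passes of the following form.

1. Both players emit $1$.
2. Each player emits $1$ if the intensity he has just received exceeds $10\nu$, and $0$ otherwise.
3. A player *freezes* $\theta_k$ for the rest of the epoch if he reads this second bit as $1$, or if $\theta_kR_k>10D\nu$.
4. Except in the last pass, an amplitude that is not frozen is doubled.

A player *hears* his opponent if the first intensity that he received in the last pass exceeds $6\nu$.

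A *report* on a round consists of $K_k$, $N_k$, $\tilde\pi^k$ and the result of that round. It is emitted in $4D^2(s+2)$ bits with the final amplitude. The players now exchange reports on the round of Step 1. Below, a *probe* is a round followed by an exchange of reports on it.

**Step 3 (search).** A player who does not hear takes as $\bar z^k$ a point nearest to $z_0^k$ in
$$\{z\in Z^k:\ z^Tg_0^k\ge b^k(g_0^k)-22D\nu\}.\tag{5}$$
A player who hears takes as $\bar z^k$ the outcome of the following *search of radius $r$*, with $r=s\nu$.

Put $S=\{z\in Z^k:\|z-z_0^k\|\le r\}$. Start with the $K_kN_k\times K_kN_k$ matrix $B=\varepsilon\,\mathrm{Id}$ and the $K_{k'}N_{k'}\times K_kN_k$ matrix $\Gamma=0$. Define
$$|z|_B=\|B^{-1}(z-z_0^k)\|_\infty,\qquad \hat\varphi(z)=b^{k'}\big(g_0^{k'}+\Gamma B^{-1}(z-z_0^k)\big).$$
As long as some $z\in S$ satisfies
$$|z|_B=2,\qquad \hat\varphi(z)\le\hat\varphi(z_0^k)+6D\nu,\tag{6}$$
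name it in a probe, and let $g$ be the result that the opponent reports. Pick a coordinate $j$ of $B^{-1}(z-z_0^k)$ of modulus $2$. Replace the $j$-th columns of $B$ and $\Gamma$ by $z-z_0^k$ and $g-g_0^{k'}$ respectively. When (6) has no solution, return a minimizer of $\hat\varphi$ on $\{z\in S:|z|_B\le2\}$.

Each replacement doubles $|\det B|$, and Hadamard's inequality gives $|\det B|\le2^{K_kN_k}$. So a search needs at most $D(s+1)$ probes. Exactly this many are reserved for it.

**Step 4 (test).** Both players name $\bar z^k$ in a probe, with results $g^k$. A player who hears computes $b^1(g^1)+b^2(g^2)$. If this exceeds $60D\nu$, he runs a new search of radius $2$ and replaces $\bar z^k$ by its outcome. Time for this search is reserved in any case.

**Step 5 (output).** Name $\bar z^k$ in one more round. This point is the output of the epoch.

A player with nothing to name in a reserved round names $z_0^k$, and reports are always sent. A player who hears but receives a malformed or inconsistent report sets $\bar z^k=z_0^k$.

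The resulting strategies are decentralized, and all their policies are positive. An epoch has between $s^2$ and $Cs^2$ rounds, so its length is of order $s^78^s$. For $n\ge2$ in epoch $s$, we therefore have, up to factors depending only on $D$,
$$n\asymp s^78^s,\qquad s\asymp\ln n,\qquad \nu\asymp n^{-1/3}\ln^{10/3}n .\tag{7}$$

## 5 Convergence Analysis

**Theorem 5** *Let the game belong to $\mathcal G(D,\kappa)$, and let both players use the procedure of Section 4 from arbitrary initial states. Then:*

*1) there is $C=C(D,\kappa)$ such that, for every $n\ge2$,*
$$P\big\{G_t\le Ct^{-1/3}\ln^{10/3}t\ \text{ for all }t\ge n\big\}\ge1-Ce^{-(\ln n)^2/C};$$
*in particular, $G_n=O(n^{-1/3}\ln^{10/3}n)$ with probability one, and $E\,G_n^2=O(n^{-2/3}\ln^{20/3}n)$;*

*2) $\Phi_n-v^*=O(n^{-1/3}\ln^{10/3}n)$ with probability one;*

*3) if player $k$ is not passive, then $c_n^k$ converges with probability one to a random point $c^k_\infty\in\mathcal O^k$, and*
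$$W_n^k:=\|c_n^k-c_\infty^k\|^2=O\big(n^{-2/3}\ln^{26/3}n\big)$$
*both with probability one and in expectation, with constants depending on the game.*

The proof rests on four lemmas. The first three show that a round measures the payoff vector against the opponent's named point with error at most $\nu$. The fourth analyses an epoch under this error bound. "For large $s$" means for $s\ge s_0(D,\kappa)$.

We use the Azuma–Hoeffding inequality in its maximal form. If $J$ martingale differences each lie in a conditional interval of length $2L$, then some partial sum exceeds $x$ in modulus with probability at most $2e^{-x^2/(2JL^2)}$. We write $\operatorname{osc}f=\max f-\min f$.

**Lemma 6** *Let $\pi$ be $\kappa/2$-connected, and let $c\in\mathcal C(\pi)$ satisfy $c\ge\varepsilon/2$. For functions $f,g$ on the states put*
$$\mathcal E(f,g)=\sum_{a,j}c_a\pi_{aj}\,(g(j)-f(i_a))^2 .$$
*Then*
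$$(\operatorname{osc}f)^2\le (C/\varepsilon)\,\mathcal E(f,f).\tag{8}$$
*For large $s$, under the policy of $c$ and from any state:*

*a) after $\tau-1$ or more transitions, the law of the current pair is within $\varepsilon$ of $c$;*

*b) a given pair is used within $\tau$ stages with probability at least $1-\varepsilon$;*

*c) a given pair $a$ is used at least $Tc_a/2$ times in $T$ stages with probability at least $1-e^{-s^2}$.*

**Proof:** Take functions $f_0,\dots,f_m$ and states $i,j$. Run the *uniform* policy from $X_0=i$. Then $X_m=j$ with probability at least $\kappa/2$. At each step, a transition $(a,j')$ has probability at most $\pi_{aj'}\le2c_a\pi_{aj'}/\varepsilon$. By the Cauchy–Schwarz inequality,
$$\frac\kappa2\,(f_m(j)-f_0(i))^2\le m\sum_{t<m}E\big(f_{t+1}(X_{t+1})-f_t(X_t)\big)^2\le\frac{2m}{\varepsilon}\sum_{t<m}\mathcal E(f_t,f_{t+1}).\tag{9}$$
Taking all $f_t=f$ gives (8).

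Let $P$ be the transition matrix of the policy of $c$, let $p$ be its stationary law, and let $\|\cdot\|_p$ be the norm of $L^2(p)$. For $f$ with $p$-mean zero take $f_t=P^{m-t}f$. Then $\mathcal E(f_t,f_{t+1})=\|f_{t+1}\|_p^2-\|f_t\|_p^2$. Averaging (9) over $j$ with weights $p(j)$ gives
$$\|f\|_p^2\le(C/\varepsilon)\big(\|f\|_p^2-\|P^mf\|_p^2\big).$$
Since $p\ge\varepsilon/2$, any $f$ with $|f|\le1$ satisfies
$$\Big|P^tf(i)-\sum_jp(j)f(j)\Big|\le(2/\varepsilon)^{1/2}(1-\varepsilon/C)^{\lfloor t/m\rfloor/2}.$$
For $t\ge\tau-1$ and large $s$ this is at most $\varepsilon$, which proves a).

Fix a pair $a$. Let $h(i)$ be the expected number of stages, starting from $i$, up to and including the first use of $a$. Conditioning on the first stage gives
$$h(i)-Ph(i)=1-\mathbf 1\{i=i_a\}\,\frac{c_a}{p(i_a)}\sum_j\pi_{aj}h(j).$$
Averaging against $p$ shows that $\sum_j\pi_{aj}h(j)=1/c_a$. Hence $\min h\le2/\varepsilon$ and
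$$h(i)-Ph(i)=1-\mathbf 1\{i=i_a\}/p(i_a).\tag{10}$$
Consequently
$$\mathcal E(h,h)=2\sum_ip(i)h(i)\big(h(i)-Ph(i)\big)=2\Big(\sum_ip(i)h(i)-h(i_a)\Big)\le2\operatorname{osc}h .$$
By (8), $\operatorname{osc}h\le C/\varepsilon$, and so $\max h\le C/\varepsilon$. By Markov's inequality, each stretch of $\lceil2\max h\rceil$ stages contains $a$ with conditional probability at least $1/2$. The failure probability in b) is thus at most $2^{-s^2/C}\le\varepsilon$.

Finally, by (10), the variables $h(x_{t+1})-h(x_t)+1-\mathbf 1\{a_t=a\}/c_a$ are martingale differences bounded by $C/\varepsilon$. If $a$ is used fewer than $Tc_a/2$ times, their sum exceeds $T/2-C/\varepsilon\ge T/4$. This has probability at most $2e^{-T\varepsilon^2/C}\le e^{-s^2}$. ■

The next lemma controls the error in the occupation measure even though the mixing time may be of order $1/\varepsilon$.

**Lemma 7** *Let $\pi$ and $\hat\pi$ be $\kappa/2$-connected. Let $\hat c\in\mathcal C(\hat\pi)$ satisfy $\hat c\ge\varepsilon$, and let $c$ be the occupation measure of its policy under $\pi$. Suppose that*
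$$\hat c_a\big(\sqrt{\pi_{aj}}-\sqrt{\hat\pi_{aj}}\big)^2\le\beta^2\quad\text{for all }a,j,$$
*where $\beta/\sqrt\varepsilon$ is below a sufficiently small constant $1/C$. Then $|c_a/\hat c_a-1|\le C\beta/\sqrt\varepsilon$ for all $a$.*

**Proof:** The two measures have the same policy, so $c_a=u(i_a)\hat c_a$ for some function $u$ with $\sum_a\hat c_au(i_a)=1$. Put
$$Q_{aj}=\hat c_a\hat\pi_{aj},\qquad Q'_{aj}=\hat c_a\pi_{aj},\qquad \nabla_{aj}=u(j)-u(i_a),\qquad \mathcal E=\sum_{a,j} Q_{aj}\nabla_{aj}^2 .$$
The balance equations for $\hat c$ give $\mathcal E=-2\sum Q_{aj}u(i_a)\nabla_{aj}$. Those for $c$ give $\sum Q'_{aj}u(i_a)\nabla_{aj}=0$. By hypothesis, $|Q'-Q|\le2\beta\sqrt Q+\beta^2$. There are at most $D^2$ indices $(a,j)$, so
$$\mathcal E=2\sum_{a,j}(Q'_{aj}-Q_{aj})u(i_a)\nabla_{aj}\le2\|u\|_\infty\big(2D\beta\sqrt{\mathcal E}+D^2\beta^2\operatorname{osc}u\big).$$
Inequality (8) for $(\hat\pi,\hat c)$ gives $\operatorname{osc}u\le C\sqrt{\mathcal E/\varepsilon}$. Since $\beta\le\sqrt\varepsilon$, we obtain $\sqrt{\mathcal E}\le C\beta\|u\|_\infty$. Therefore
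$$\operatorname{osc}u\le C(\beta/\sqrt\varepsilon)\|u\|_\infty\le C(\beta/\sqrt\varepsilon)(1+\operatorname{osc}u).$$
The claim follows from the smallness of $\beta/\sqrt\varepsilon$ and from $|u-1|\le\operatorname{osc}u$. ■

**Lemma 8** *For large $s$ there are events $\mathcal A_s$, with $P(\mathcal A_s)\ge1-e^{-s^2/3}$, that have the following properties.*

*a) On $\mathcal A_s$, each $Z^k$ is within Hausdorff distance $C\varepsilon$ of $\mathcal C^k$. In every round of epoch $s$, the results $g^k$ and the named points $z^k$ satisfy*
$$\|g^k-V^kz^{k'}\|_\infty\le\nu,\qquad k=1,2.\tag{11}$$
*The sum of $\eta_n-(c_n^1)^TVc_n^2$ over any initial part of any block is at most $4\varepsilon T$ in modulus.*

*b) On $\mathcal A_{s-1}\cap\mathcal A_s$ we have $\|z_0^k-z^k_{\rm old}\|\le C\varepsilon$. Throughout epoch $s$, the vector $c_n^k$ is within $C\varepsilon$ of the convex hull of the points that player $k$ names in this epoch.*

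**Proof:** *The event.* Let $\mathcal A_s$ be the event that (i) and (ii) below hold.

(i) At the start and the end of every block of epoch $s$, both players have
$$\big|\sqrt{\hat\pi_{aj}}-\sqrt{\pi_{aj}}\big|\le s/\sqrt{n_a}\quad\text{whenever }n_a\ge1 .$$

(ii) In every block of epoch $s$ whose true occupation measures satisfy $c^1,c^2\ge\varepsilon/2$:

- each pair $a$ of player $k$ is used at least $Tc^k_a/2$ times;
- his measurement is within $4\varepsilon$ of $V^kc^{k'}$ in the maximum norm;
- the bound on payoff sums in a) holds.

The successive transitions from a pair form an i.i.d. sequence, which we extend by fictitious draws if necessary. The relative entropy between Bernoulli laws with parameters $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By Chernoff's bound, the inequality in (i) fails for given $a$, $j$ and sample size with probability at most $2e^{-s^2}$. By (7), only $Cs^78^s$ sample sizes can occur.

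For (ii), condition on the start of the block. The counts are covered by Lemma 6 c).

Given the past at the start of a window, the two chains evolve independently until the end of the block. The stage at which player $k$ records a payoff for $a$ is determined by his own chain. By Lemma 6 a) and b), the conditional mean of the record is therefore within $2\varepsilon$ of $(V^kc^{k'})_a$. The average of the $M$ centered records exceeds $\varepsilon$ in modulus with probability at most $2e^{-s^2/2}$. Rounding adds at most $\varepsilon$.

After the first $\tau$ stages of the block, Lemma 6 a) gives
$$\big|E[\eta_n\mid\mathsf F_{n-\tau+1}]-(c^1)^TVc^2\big|\le2\varepsilon .$$
Along each residue class modulo $\tau$, the variables $\eta_n-E[\eta_n\mid\mathsf F_{n-\tau+1}]$ form at most $2M$ martingale differences. Their partial sums stay below $2M\varepsilon$ in modulus, except with probability $2e^{-s^2}$. Summing over the classes bounds the payoff sums by $2\tau+2\varepsilon T+\varepsilon T\le4\varepsilon T$.

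An epoch has at most $Cs^3$ blocks. A union bound gives $P(\mathcal A_s)\ge1-e^{-s^2/3}$ for large $s$.

*One block.* We now work on $\mathcal A_s$. By (i),
$$n_a\ge T\varepsilon/s\ \text{ for all }a\quad\Longrightarrow\quad\max_a\|\hat\pi_a-\pi_a\|\le D\varepsilon\sqrt{2/s}\le\varepsilon .\tag{12}$$
In a regular block, (4) implies the premise of (12). Together with (i), it also allows us to apply Lemma 7 with $\beta^2=s^3/T=\varepsilon^3/(2s)$. For large $s$ this gives $|c_a-\hat c_a|\le\varepsilon\hat c_a$. In an irregular block, $c\ge\kappa/D$. Thus $c\ge\varepsilon/2$ in every block, and (ii) always applies.

Suppose that the target $z$ is within $C\varepsilon$ of $\mathcal C^k$. Say that the counts *cover* $z$ if $n_a\ge T(z_a+\varepsilon)/C$ for all $a$. Each of the following three facts is used a fixed number of times to define the constants, and $s_0$ is chosen afterwards.

- **(F1)** If the block is regular, then $\|c-z\|\le C\varepsilon$. Indeed, (12) and Lemma 4 give $\|\hat c-z\|\le C\varepsilon$.
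- **(F2)** After the block, regular or not, the counts cover $z$. In a regular block, (F1) and $c\ge\varepsilon/2$ give $z_a+\varepsilon\le Cc_a$. In an irregular block this inequality follows from $c\ge\kappa/D$. Now use (ii).
- **(F3)** If the counts cover $z$ before the block, then the block is regular. Indeed, (12) and Lemma 4 show that $\hat c$ exists and that $\hat c_a\le C(z_a+\varepsilon)$. So (4) holds for large $s$.

*The epoch.* After the first block, all counts are at least $T\varepsilon/4$. By (12) and Lemma 4, $Z^k$ is within $C\varepsilon$ of $\mathcal C^k$.

All later targets belong to $Z^k$. From the second block on, consecutive targets $z,z^+$ satisfy $z^+\le2z+\varepsilon$. By (F2) and (F3), every block from the third on is regular. In particular, the last block of every round is regular for both players. By (ii) and (F1), the error in (11) is at most $C\varepsilon\le\nu$. This proves a).

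If $\mathcal A_{s-1}$ also holds, then $z^k_{\rm old}$ is within $C\varepsilon$ of $\mathcal C^k$, and so $\|z_0^k-z^k_{\rm old}\|\le C\varepsilon$. The point $z^k_{\rm old}$ was the last target of epoch $s-1$, and the block length grows by a bounded factor between epochs. By (F2) for epoch $s-1$, the counts at the start of epoch $s$ cover both $z^k_{\rm old}$ and $z_0^k$. So the first two blocks are regular as well, and (F1) gives b). ■

To measure the influence of player $k$, put
$$\Delta_k=\max_{z\in Z^k,\ w\in Z^{k'}}|(z-z_0^k)^TV^kw| .$$

**Lemma 9** *Suppose that (11) holds in every round of an epoch. Then, for $k=1,2$:*

*a) $\theta_k\Delta_k\le40D\nu$ at all times, and every point $z$ named by player $k$ satisfies $e^k(z)\le e^k(z_0^k)+40D\nu$;*

*b) the output satisfies $e^k(\bar z^k)\le62D\nu$;*

*c) if, for both $k$, some $z\in Z^k$ has $\|z-z_0^k\|\le s\nu$ and $e^k(z)\le4D\nu$, then every point named by player $k$ is within $\max\{s\nu,2\theta_k\}$ of $z_0^k$, where $\theta_k$ is the final amplitude.*

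**Proof:** *Signals.* Put
$$\sigma_k=\max_j\max_{w\in Z^{k'}}|(y^k_j-z_0^k)^TV^kw| .$$
Then $\sigma_k\le\Delta_k\le D\sigma_k$. By (11), an emission of $\chi$ by player $k$ produces an intensity with $|I-\chi\theta_k\sigma_k|\le2\nu$. So $0$ is always read correctly, and $1$ is read correctly if $\theta_k\sigma_k>4\nu$.

Next, write
$$(z-z_0^k)^TV^kw=(z-z_0^k)^TV^kz_0^{k'}+z^TV^k(w-z_0^{k'})-(z_0^k)^TV^k(w-z_0^{k'}).$$
Each of the last two terms is at most $\Delta_{k'}$ in modulus. With (11) this gives
$$R_k-2\nu\le\Delta_k\le R_k+2\nu+2\Delta_{k'}.\tag{13}$$

A frozen amplitude satisfies $\theta_k\sigma_k>8\nu$. Indeed, either the opponent received an intensity above $10\nu$, or $\theta_kR_k>10D\nu$, in which case $\theta_k\Delta_k>8D\nu$ by (13).

Now suppose that player $k$ is still not frozen at the end of a pass played with amplitude $\theta$. There are two cases.

- The opponent's second bit was $0$. Then $\theta\sigma_k\le12\nu$, and so $\theta\Delta_k\le12D\nu$.
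- That bit was $1$ but was read as $0$. Then $\theta_{k'}\sigma_{k'}\le4\nu$. So the opponent was not frozen before this pass, and $\theta_{k'}=\theta$. By (13), $\theta\Delta_k\le10D\nu+2\nu+8D\nu\le20D\nu$.

Initially $\theta_k\Delta_k\le2\varepsilon$. Doubling therefore never takes $\theta_k\Delta_k$ above $40D\nu$. A point named in an emission raises $\varphi^k$ above $\varphi^k(z_0^k)$ by at most $\theta_k\Delta_k$.

If player $k$ hears, then $\theta_{k'}\sigma_{k'}>4\nu$, and he reads all reports correctly. If he does not hear, then $\theta_{k'}\sigma_{k'}\le8\nu$. In that case the opponent never froze, so $\theta_{k'}=1$ and $\Delta_{k'}\le8D\nu$.

*A player who does not hear.* Since $\Delta_{k'}\le8D\nu$, we have $|\varphi^k(z)+z^Tg_0^k|\le9D\nu$ on $Z^k$. The set (5) therefore contains every $z\in Z^k$ with $e^k(z)\le4D\nu$, and contains only points with $e^k(z)\le40D\nu$.

*A player who hears.* At every moment of a search, each column of $\Gamma-V^{k'}B$ has maximum norm at most $2\nu$. Hence
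$$|\hat\varphi(z_0^k)-\varphi^k(z_0^k)|\le\nu,\qquad |\hat\varphi(z)-\varphi^k(z)|\le5D\nu\ \text{ if }|z|_B\le2 .\tag{14}$$
By (6), every point named in a search has $\varphi^k(z)\le\varphi^k(z_0^k)+12D\nu$.

Let $z^\circ$ minimize $\varphi^k$ on $S$. Suppose that $|z^\circ|_B>2$ when the search stops. Then the segment from $z_0^k$ to $z^\circ$ contains a point $z$ with $|z|_B=2$. By convexity, $\varphi^k(z)\le\varphi^k(z_0^k)$. By (14), this point satisfies (6), which is a contradiction. So $|z^\circ|_B\le2$, and the outcome of the search satisfies
$$\varphi^k(\bar z^k)\le\min_S\varphi^k+10D\nu.\tag{15}$$
This completes the proof of a).

By (1) and (11), the quantity tested in Step 4 is within $2\nu$ of $e^1(\bar z^1)+e^2(\bar z^2)$. If it is at most $60D\nu$, then $e^k(\bar z^k)\le62D\nu$. Otherwise the new search has $S=Z^k$, and (15) applies. This proves b).

Under the hypothesis of c), Step 3 leaves both players within $s\nu$ of $z_0^k$. It gives $e^k(\bar z^k)\le14D\nu$ to a player who hears, and $e^k(\bar z^k)\le40D\nu$ to one who does not. Any quantity tested is then at most $56D\nu$, so no second search takes place. Emissions stay within $2\theta_k$ of $z_0^k$. ■

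**Proof of Theorem 5:** For large $s$ put $\mathcal B_s=\bigcap_{s'\ge s-1}\mathcal A_{s'}$. Then $P(\mathcal B_s)\ge1-Ce^{-s^2/C}$, so almost surely $\mathcal B_s$ holds for some $s$.

1) Work on $\mathcal A_{s-1}\cap\mathcal A_s$. Lemma 9 b) for epoch $s-1$ and (2) give $e_*^k(z^k_{\rm old})\le C\nu$. By Lemma 8 and (2), $e^k(z_0^k)\le C\nu$.

By Lemma 9 a) and convexity, $e^k\le C\nu$ on the convex hull of the points named in epoch $s$. Lemma 8 b) and (2) now give $G_n\le C\nu$ throughout the epoch.

The probability bound follows from (7), after enlarging $C$ to cover small $n$. The two consequences follow from it and from $G_n\le2$.

2) We have $|(c^1_n)^TVc_n^2-v^*|\le G_n$. By part 1) and Lemma 8 a), almost surely each sufficiently late epoch $s'$, complete or not, contributes at most $Cs'2^{-s'}\cdot s'^78^{s'}$ to $|\sum_t(\eta_t-v^*)|$. If $n$ lies in epoch $s$, the sum of these bounds over $s'\le s$ is at most $Cs^84^s\le C\nu n$. The earlier epochs contribute a finite amount.

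3) Work on $\mathcal A_{s-1}\cap\mathcal A_s$. For both players, $z_0^k$ is within $C\varepsilon$ of a point of $\mathcal C^k$ at which $e_*^k\le C\nu$. By (3), it is within $C(1+H)\nu$ of a point of $\mathcal O^k$. That point is within $C\varepsilon$ of some $z\in Z^k$, and $e^k(z)\le C\varepsilon$ by (2). So the hypothesis of Lemma 9 c) holds once $s$ exceeds a number depending on the game.

If player $k$ is not passive, then
$$\Delta_k^*=\max\{|(c-c')^TV^kw|:\ c,c'\in\mathcal C^k,\ w\in\mathcal C^{k'}\}>0,$$
and $\Delta_k\ge\Delta_k^*/2-C\varepsilon$. By Lemma 9 a), $2\theta_k\le s\nu$ once $s$ exceeds another number depending on the game. All points that he names, including his output, are then within $s\nu=s^22^{-s}$ of $z_0^k$.

By Lemma 8 b), on $\mathcal B_s$ the vectors $c_n^k$ of any epoch $s'\ge s$, and the point $z_0^k$ of epoch $s'+1$, are within $2s'^22^{-s'}$ of the point $z_0^k$ of epoch $s'$. These distances are summable. So $c_n^k$ converges to a limit $c_\infty^k$, which belongs to $\mathcal O^k$ by part 1). Moreover, on $\mathcal B_s$,
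$$\|c_n^k-c_\infty^k\|\le Cs^22^{-s}\qquad\text{for $n$ in epoch }s .$$
Both assertions about $W_n^k$ follow from (7), the bound on $P(\mathcal B_s)$, and $W_n^k\le4$. ■

For completely ergodic chains, as in [15], the policies themselves converge.

**Corollary 10** *In the setting of Theorem 5, suppose that player $k$ is not passive and that his chain is irreducible under every stationary policy. Then $d_n^k$ converges almost surely to the policy of $c_\infty^k$, with squared error $O(n^{-2/3}\ln^{26/3}n)$.*

**Proof:** The state marginals are positive on the compact set $\mathcal C^k$. So the map from $c$ to its policy is Lipschitz there. ■

It remains to show that the exponent is optimal. The reason is that an $\varepsilon$-optimal player may be able to use certain actions only with frequency $O(\varepsilon)$, while he needs to know their effect to within $O(\varepsilon)$. This forces $\varepsilon n\gtrsim\varepsilon^{-2}$.

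For $q\in[1/4,3/4]$ consider the following game. Player 1 has states $1,2$ and actions *rest* and *move*. Resting keeps the state. Moving changes it with probability $q$ from state 1, and with probability $1/2$ from state 2. Player 2 has one state and actions $1,2$. The payoff is
$$\eta_n=\mathbf 1\{x_n^1=u_n^2\}-\mathbf 1\{u_n^1=\text{move}\}.$$
These games belong to $\mathcal G(4,1/8)$, and neither player is passive. The only point $c^*$ of $\mathcal O^1$ puts mass $1/2$ on resting in each state. Stationary policies approach it without attaining it, as can also happen in constrained control [18].

**Theorem 11** *Take any adaptive strategies that do not depend on $q$. They may be randomized, may observe both chains, and may know everything about the game except $q$. Then, for Lebesgue-almost every $q$, with probability one,*
$$\limsup_{n\to\infty}n^{1/3}G_n>0\qquad\text{and}\qquad\limsup_{n\to\infty}n^{2/3}\|c^1_n-c^*\|^2>0 .$$

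**Proof:** Let $\delta_{n,i}$ be the probability of moving in state $i$ under $d_n^1$. Let $\mu_{n,i}$ be the state marginals of $c_n^1$. Then
$$e_n:=e_*^1(c_n^1)=\tfrac12|\mu_{n,1}-\mu_{n,2}|+\mu_{n,1}\delta_{n,1}+\mu_{n,2}\delta_{n,2}.$$
This number is at most $G_n$ and at most $\|c_n^1-c^*\|$. It therefore suffices to treat the event $\mathcal N=\{e_n=o(n^{-1/3})\}$.

If $e_n\le1/4$, both marginals are at least $1/4$. Both $\delta_{n,i}$ are then positive, since otherwise the limiting state law would be a point mass. The balance equation reads $\mu_{n,1}\delta_{n,1}q=\mu_{n,2}\delta_{n,2}/2$. Hence
$$\delta_{n,1}\le4e_n,\qquad \Big|\frac{\delta_{n,2}}{2\delta_{n,1}}-q\Big|\le6e_n .\tag{16}$$

We average over $q$, as in Le Cam's treatment of superefficiency [12]. Draw $q$ uniformly from $[1/4,3/4]$. Given $q$, let $\xi_1,\xi_2,\dots$ be independent Bernoulli($q$) variables, and let the $r$-th move from state 1 succeed exactly when $\xi_r=1$. Let $\omega$, independent of $(q,\xi)$, carry all other randomness.

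Put $J=\lceil n^{2/3}\rceil$. Define $\tilde q_n=\delta_{n,2}/(2\delta_{n,1})$ if $\delta_{n,1}>0$ and at most $J$ moves from state 1 were attempted before stage $n$. Otherwise put $\tilde q_n=0$. This estimator is a function of $\omega,\xi_1,\dots,\xi_J$.

Let $P_q$ be the law of $(\xi_1,\dots,\xi_J)$. By the Cauchy–Schwarz inequality,
$$\sum_\xi|\partial_qP_q(\xi)|\le\sqrt{J/(q(1-q))}\le4\sqrt J .$$
Integrating over $[1/4,3/4]$ gives $\sum_\xi\max_qP_q(\xi)\le1+2\sqrt J$. The density of $q$ equals $2$, so for every $\gamma>0$,
$$P\{|\tilde q_n-q|\le\gamma n^{-1/3}\}\le4\gamma n^{-1/3}\big(1+2\sqrt J\big)\longrightarrow8\gamma.\tag{17}$$

By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, the number of moves attempted from state 1 before stage $n$ is almost surely at most
$$\sum_{t<n}\delta_{t,1}+O(\sqrt{n\ln n}).$$
On $\mathcal N$ this is $o(n^{2/3})$, by (16). Hence, almost surely on $\mathcal N$, the event in (17) occurs for all large $n$. Fatou's lemma gives $P(\mathcal N)\le8\gamma$ for every $\gamma>0$, so $P(\mathcal N)=0$. Fubini's theorem completes the proof. ■

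Thus, on $\mathcal G(D,\kappa)$ with $D\ge4$ and $\kappa\le1/8$, the exponents $1/3$ for the gap and $2/3$ for the squared distance in Theorem 5 cannot be increased.
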